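\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\zo}{\{0,1\}}
\newcommand{\leqp}{\leq^{+}}
\newcommand{\geqp}{\geq^{+}}
\newcommand{\eqp}{=^{+}}
\newcommand{\rt}{\mathcal{R}}
\newcommand{\ttt}{t_{x,y}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\rank}{rank}

\title{On the optimal penalty in a conditional inequality in Kolmogorov complexity, with applications in communication complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
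Romashchenko and Zimand~\cite{RZ19} proved that $I(x:y) \geq I(x:y \mid t(x,y)) - \log \rho - O(\log n)$ for $n$-bit strings, provided that $t(x,y)$ selects a rectangle containing $(x,y)$ from a covering in which at most $\rho$ rectangles overlap. (All complexities are conditional on the covering and the function $t$.) We remove the assumption about rectangles and replace $\rho$ by a combinatorial parameter $\sigma \leq \rho$. For \emph{every} function $t$, the new inequality holds for all pairs and is tight, within $O(\log n)$, for some pair. There are rectangle coverings with $\rho = 2^{\Omega(n)}$ and $\sigma = O(1)$. As a consequence, the penalty is at most the logarithm of the rank, over any field, of the level set of $t$ that contains $(x,y)$. We also prove a version for Shannon entropy that has no error term. It shows that the biclique cover bound of Kaced, Romashchenko and Vereshchagin never exceeds the square root of the fooling set bound, which answers a question of theirs.
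\end{abstract}

\section{Introduction}

Take two $n$-bit strings $x, y$ and a third string $t = t(x,y)$ computed from them. The triple information $I(x:y:t) = I(x:y) - I(x:y \mid t)$ can have either sign. For instance, if $x$ and $y$ are random and independent and $t$ is their bitwise XOR, then it is close to $-n$. We ask which feature of the function $t$ determines how negative this quantity can be.

Romashchenko and Zimand~\cite{RZ18} showed that $I(x:y:t)$ is essentially nonnegative if the level sets of $t$ are combinatorial rectangles, as happens for the transcript of a deterministic communication protocol. Later they considered nondeterministic protocols $\Pi = (\rt, t)$. Here $\rt$ is a covering of the table of inputs by rectangles, and $t(x,y)$ is a rectangle of $\rt$ containing the cell $(x,y)$. The \emph{thickness} of a cell is the number of rectangles containing it, and $\rho(R)$ is the largest thickness of a cell of $R$.

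\begin{theorem}[{\cite[Theorem 3.1]{RZ19}}]
\label{t:old}
For every nondeterministic protocol $\Pi$ and every cell $(x,y)$, with $R = t(x,y)$,
\[
I(x:y:R \mid \Pi) + \log \rho(R) \geqp 0,
\]
where $\geqp$ allows an error of $O(\log n)$.
\end{theorem}

For Shannon entropy, the case of disjoint rectangles is due to Kaced, Romashchenko and Vereshchagin~\cite{KRV}; see also the extension by Sason~\cite{Sas}.

Theorem~\ref{t:old} has two limitations. It sees only rectangles, and a single thick cell spoils the bound for all rectangles passing through that cell. The second limitation matters for Arthur--Merlin (AM) communication. The unambiguous AM protocols of G\"o\"os, Pitassi and Watson~\cite{GPW} and the layered protocols of Gavinsky~\cite{Gav} restrict the thickness of the $1$-inputs only, so their definitions do not bound $\rho$.

\medskip
\textbf{Our contributions.} To an arbitrary function $t$ we attach a combinatorial parameter $\sigma(t)$, its \emph{essential thickness}. It is based on a weak form of the rectangle property: among any $m+1$ cells with the same value of $t$, we ask for just two, $(x,y)$ and $(x',y')$, whose crossed cell $(x,y')$ stays in a prescribed set.

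\begin{theorem}[Main inequality, informal; see Theorem~\ref{t:main}]
Let $t$ be any function on pairs of $n$-bit strings, and let $\Pi$ be a description of $t$. Then
\[
I(x:y:t(x,y) \mid \Pi) + \log \sigma(t) \geqp 0
\]
for all $(x,y)$, and equality holds within $O(\log n)$ for some $(x,y)$.
\end{theorem}

The theorem implies Theorem~\ref{t:old}. In fact it implies every valid inequality of this form whose penalty is a nonnegative integer computable from $\Pi$, $x$ and $y$ (Remark~\ref{r:complete}). In Section~\ref{s:explicit} we show that each of the following can serve as the penalty.
\begin{itemize}
\item For any function $t$: the logarithm of the size of the largest induced matching in the level set containing $(x,y)$. This size is at most the rank of the level set over any field.
\item For a nondeterministic protocol and any $k$: $\log (k\rho_k)$, where $\rho_k$ is the largest thickness reached throughout some $k \times k$ subrectangle of $t(x,y)$. Theorem~\ref{t:old} is the case $k=1$.
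\item On the accepted $1$-inputs of inner product or of set intersection: the logarithm of the largest thickness of a $1$-input, however thick the $0$-inputs are.
\end{itemize}
We give a geometric protocol for which the penalty drops from about $n/4$ to $O(\log n)$. Cutting its rectangles into smaller ones and then using Theorem~\ref{t:old} does not achieve this.

Section~\ref{s:comm} carries the improvement over to the bounds of~\cite{RZ19} on communication and information complexity. Our AM lower bound, like theirs, concerns a non-boolean function. In Section~\ref{s:shannon} we prove an entropy inequality without error term, in which the largest triangular submatrix takes the place of the largest induced matching. We use it to settle the question from~\cite{KRV} of whether their method for biclique covers can surpass fooling sets: it cannot. Section~\ref{s:multi} treats more than two parties.

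\section{Prerequisites, notation, and two lemmas}

We write $C$ for plain Kolmogorov complexity, and $I(x:y \mid u) = C(x \mid u) + C(y \mid u) - C(x,y \mid u)$. For random variables, which always take finitely many values, $H$ and $I$ are the Shannon quantities. Logarithms are binary. The signs $\leqp$, $\geqp$, $\eqp$ allow an error of $O(\log n)$. We use the chain rule freely, as well as the fact that an element of an enumerable finite set can be specified by its position in the enumeration; see~\cite{SUV}.

\subsection{Colorings and hulls}

Let $D = \zo^{n_1} \times \zo^{n_2}$ and $n = \max(n_1,n_2) \geq 2$. The \emph{cell} $(x,y)$ lies in row $x$ and column $y$. A \emph{coloring} is a function $t$ from a nonempty subset of $D$ to $\{1, \ldots, 4^n\}$. Its \emph{classes} are the nonempty sets $E_c = t^{-1}(c)$, and $\ttt$ stands for $t(x,y)$. A string $\Pi$ \emph{describes} a finite object if the complexity of the object given $\Pi$ is $O(\log n)$. The constants in our error terms depend only on the constant here and on the universal machine.

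A nondeterministic protocol $\Pi = (\rt,t)$ describes a coloring: number the rectangles in the range of $t$. Given $\Pi$, a rectangle and its number determine each other, so we identify them.

If $\Pi$ describes $t$ (including $D$), then for each colored cell we put
\[
\Delta(x,y) = I(x:y \mid \ttt, \Pi) - I(x:y \mid \Pi).
\]
This is the triple information with its sign reversed. Clearly $\Delta(x,y) \leqp n$. \emph{From now on all complexities are conditional on $\Pi$, and we omit this condition.} For $c = \ttt$ we have $C(x,y) \eqp C(c) + C(x,y \mid c)$, and therefore
\begin{equation}
\label{e:delta}
\begin{aligned}
\Delta(x,y) &\eqp C(x \mid c) + C(y \mid c) + C(c) - C(x) - C(y) \\
&\eqp C(c \mid x) + C(c \mid y) - C(c).
\end{aligned}
\end{equation}

\begin{definition}
Let $E \subseteq G \subseteq D$ and let $m \geq 1$ be an integer. The set $G$ is a \emph{hull of order $m$} of $E$ if among any $m+1$ distinct cells of $E$ there are two, $(x,y)$ and $(x',y')$, with $(x,y') \in G$. We let $\area(E)$ be the minimum of $m|G|$ over all $m$ and all hulls $G$ of order $m$ of $E$.
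\end{definition}

Any rectangle containing $E$ is a hull of order $1$. The function $\area$ is computable and monotone under inclusion, and $|E| \leq \area(E) \leq 4^n$.

\begin{definition}
The \emph{essential thickness} of a coloring $t$ is
\[
\sigma(t) = \max_{A \times B} \; \frac{1}{|A|\,|B|} \sum_c \area\bigl(E_c \cap (A \times B)\bigr),
\]
where the maximum is over all nonempty rectangles $A \times B \subseteq D$.
\end{definition}

If $G$ is a hull of order $m$ of $E$, then $G \cap (A \times B)$ is a hull of order $m$ of $E \cap (A \times B)$. So if every class has a hull of order $m$, and no cell lies in more than $\rho$ of these hulls, then
\begin{equation}
\label{e:mrho}
\sigma(t) \leq m\rho .
\end{equation}
In particular, the essential thickness of a nondeterministic protocol is at most the largest thickness of a cell. For any family of sets $(G_c)$, we denote by $\rho(G_c)$ the largest number of indices $d$ such that the sets $G_d$ all contain one and the same element of $G_c$.

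Cells $(x_1,y_1), \ldots, (x_k,y_k)$ of a set $G$ form a \emph{triangular system} if $(x_i,y_j) \notin G$ whenever $i<j$. They form an \emph{induced matching} if $(x_i,y_j) \notin G$ whenever $i \neq j$. Let $\tri(G)$ and $\im(G)$ be the largest possible $k$ in the two cases. A nonempty set $G$ is a hull of order $\im(G)$ of each of its subsets. If $M$ is a matrix over any field whose nonzero entries are exactly the cells of $G$, then a triangular system gives a nonsingular submatrix of $M$. Hence
\begin{equation}
\label{e:rank}
\im(G) \leq \tri(G) \leq \rank M .
\end{equation}

\subsection{Estimates of the area}

\begin{lemma}
\label{l:turan}
If a nonempty set $F \subseteq D$ has at most $d_1$ cells in each row and at most $d_2$ cells in each column, then $\area(F) \geq |F|^2/(2d_1d_2)$.
\end{lemma}

\begin{proof}
Let $G$ be a hull of order $m$ of $F$. Join distinct cells $(x,y)$ and $(x',y')$ of $F$ by an edge if $(x,y') \in G$ or $(x',y) \in G$. This graph has no independent set of size $m+1$. By Tur\'an's theorem (see~\cite{AS}), its average degree $d$ satisfies $|F|/(d+1) \leq m$. So there are $|F|(d+1) \geq |F|^2/m$ ordered pairs $((x,y),(x',y'))$ of equal or adjacent cells. At least half of these pairs have $(x,y') \in G$. A given cell of $G$ arises in this way from at most $d_1d_2$ pairs. Thus $d_1d_2|G| \geq |F|^2/(2m)$.
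\end{proof}

\begin{lemma}
\label{l:entropy}
For every nonempty $E \subseteq D$ there is a random cell $(X,Y)$ with values in $E$ such that $\area(E) \leq (2n+1)\, 2^{H(X)+H(Y)}$.
\end{lemma}

\begin{proof}
Take a distribution $P$ on $E$ that maximizes $H(X)+H(Y)$. Let $h \leq 2n$ be the maximum, and let $p_1,p_2$ be the marginals of $P$. Fix $(x,y) \in E$, and mix $P$ with the point mass at $(x,y)$, giving the latter weight $\epsilon$. The right derivative of $H(X)+H(Y)$ at $\epsilon = 0$ is $-\log (p_1(x)p_2(y)) - h$, which is $+\infty$ if the product vanishes. By maximality the derivative is not positive. So $E$ is contained in
\[
G = \{(x,y) : p_1(x)p_2(y) \geq 2^{-h}\}.
\]
For two cells $(x,y)$ and $(x',y')$ of $E$, the numbers $p_1(x)p_2(y')$ and $p_1(x')p_2(y)$ have product at least $2^{-2h}$. One of the crossed cells is therefore in $G$, and $G$ is a hull of order $1$.

Sort the rows and the columns by decreasing probability. The $i$-th row has probability at most $1/i$, and the $j$-th column at most $1/j$. If they meet in $G$, then $ij \leq 2^h$. Hence $|G| \leq \sum_{i \leq 2^h} 2^h/i \leq (h+1)2^h$.
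\end{proof}

\section{The main inequality}

\begin{theorem}
\label{t:main}
Let $t$ be a coloring described by $\Pi$.
\begin{itemize}
\item[(1)] Every colored cell $(x,y)$ satisfies $\Delta(x,y) \leqp \log \sigma(t)$.
\item[(2)] Some colored cell $(x,y)$ satisfies $\Delta(x,y) \geqp \log \sigma(t)$.
\end{itemize}
\end{theorem}

\begin{remark}
The proof of (1) uses clones, that is, objects that obey the same complexity bounds as the given ones. We take this method from~\cite{HRSV,KR,RZ18,RZ19}. In~\cite{RZ19}, the strings $x$ and $y$ are cloned separately and an incompressible pair of clones is chosen. That pair may be a thick cell, which explains the term $\log \rho(R)$. We clone the pair $(x,y)$ as a whole, and Lemma~\ref{l:turan} shows that every hull catches many crossings of these clones.
\end{remark}

\begin{proof}
(1) Fix $(x,y)$ and let $c = \ttt$. Let $A$ be the set of rows $x'$ with $C(x') \leq C(x)$, and let $B$ be the set of columns $y'$ with $C(y') \leq C(y)$. Put $F_d = E_d \cap (A \times B)$ for every color $d$, and $s = \lfloor \log \area(F_c) \rfloor$. Since $(x,y) \in F_c$, we have $0 \leq s \leq 2n$.

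\begin{claim}
\label{c:one}
$C(c) \leqp C(x) + C(y) + \log \sigma(t) - s$.
\end{claim}

\begin{proof}[Proof of the claim]
The numbers $C(x)$, $C(y)$ and $s$ take $O(\log n)$ bits. Knowing them, we can enumerate all the sets $F_d$. As $\area$ is computable and monotone, we can also enumerate the colors $d$ with $\area(F_d) \geq 2^s$. The color $c$ is among them, and there are at most $\sigma(t)|A||B|2^{-s}$ of them by the definition of $\sigma$. Finally, $|A| < 2^{C(x)+1}$ and $|B| < 2^{C(y)+1}$.
\end{proof}

\begin{claim}
\label{c:two}
$C(x \mid c) + C(y \mid c) \leqp s$.
\end{claim}

\begin{proof}[Proof of the claim]
Call $(x',y') \in F_c$ a clone of $(x,y)$ if
\[
C(y' \mid x',c) \leq C(y \mid x,c) \quad \text{and} \quad C(x' \mid y',c) \leq C(x \mid y,c).
\]
The set $F$ of clones contains $(x,y)$ and can be enumerated from $c$ and $O(\log n)$ bits. So $\log |F| \geqp C(x,y \mid c)$. Each row has fewer than $2^{C(y \mid x,c)+1}$ clones, and each column has fewer than $2^{C(x \mid y,c)+1}$. By Lemma~\ref{l:turan} and the chain rule,
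\begin{align*}
s \geqp \log \area(F) &\geqp 2C(x,y \mid c) - C(y \mid x,c) - C(x \mid y,c) \\
&\eqp C(x \mid c) + C(y \mid c). \qedhere
\end{align*}
\end{proof}

Adding the two claims and using~\eqref{e:delta}, we obtain (1).

\smallskip
(2) Now let $A \times B$ be a rectangle attaining the maximum in the definition of $\sigma(t)$. Apply Lemma~\ref{l:entropy} to each nonempty set $E_c \cap (A \times B)$. This gives a distribution $P_c$ on that set; let $h_c$ be the sum of its two marginal entropies. Then
\[
Z := \sum_c 2^{h_c} \geq \frac{\sigma(t)|A||B|}{2n+1}.
\]
Choose $T = c$ with probability $2^{h_c}/Z$, and then draw $(X,Y)$ from $P_T$. We have $T = t(X,Y)$ and $H(X \mid T) + H(Y \mid T) + H(T) = \log Z$. Also $H(X) + H(Y) \leq \log (|A||B|)$. Consequently,
\[
\Phi := H(X,T) + H(Y,T) - H(T) - H(X) - H(Y) \geq \log \frac{\sigma(t)}{2n+1}.
\]

Let $r$ be the largest integer strictly below the right hand side. Since $1 \leq \sigma(t) \leq 4^n$, we have $|r| = O(n)$. By continuity, some distribution of $(X,Y)$ on the colored cells with rational probabilities has $\Phi > r$, where again $T = t(X,Y)$. Such a distribution can be found by search from $t$ and $r$, so one of them is described by $\Pi$. We switch to this distribution.

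Each of the five variables $V$ occurring in $\Phi$ now satisfies $\E\, C(V) \eqp H(V)$. Indeed, the Shannon--Fano code gives $\leqp$. The values of $V$ have $O(n)$ bits, so $\sum_v 2^{-C(v)} = O(n)$, and Gibbs' inequality gives $\geqp$. By~\eqref{e:delta} and the chain rule, $\E\, \Delta(X,Y) \eqp \Phi \geqp \log \sigma(t)$. Some cell reaches the average.
\end{proof}

\begin{remark}
\label{r:complete}
Because colorings may be partial, the theorem also accounts for penalties that vary from cell to cell. Suppose that $\Pi$ describes a nonnegative integer function $g$, and that $\Delta \leqp g$ on all colored cells. For $j \leq n$, let $t_j$ be the restriction of $t$ to the cells where $g \leq j$, if there are any. Part (2) gives $\log \sigma(t_j) \leqp j$. Part (1), applied to $t_j$ with $j = g(x,y)$, then returns the bound $\Delta(x,y) \leqp g(x,y)$. Where $g > n$, that bound is trivial.
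\end{remark}

\section{Explicit forms of the inequality}
\label{s:explicit}

\begin{theorem}
\label{t:hulls}
Suppose that $\Pi$ describes a coloring $t$ together with a hull $G_c$ of order $m_c$ for each class $E_c$. Then every cell $(x,y)$ of color $c$ satisfies
\[
\Delta(x,y) \leqp \log m_c + \log \rho(G_c).
\]
\end{theorem}

\begin{proof}
We may assume $m_c\, \rho(G_c) \leq 2^n$. Round $m_c$ and $\rho(G_c)$ up to powers of two, $m$ and $\rho$, which take $O(\log n)$ bits to specify. Restrict $t$ to the colors $d$ with $m_d \leq m$ and $\rho(G_d) \leq \rho$. The restriction is described by $\Pi$, and by~\eqref{e:mrho} its essential thickness is at most $m\rho$. Apply Theorem~\ref{t:main}(1).
\end{proof}

Taking the rectangles of a protocol as hulls of order $1$, we recover Theorem~\ref{t:old}. At the other extreme, each class can be its own hull. These hulls are disjoint, and with~\eqref{e:rank} we get the following.

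\begin{corollary}
\label{c:rank}
Let $t$ be any coloring described by $\Pi$, and let $c = \ttt$. If $M$ is a matrix over any field whose nonzero entries are exactly the cells of $E_c$, then
\[
\Delta(x,y) \leqp \log \im(E_c) \leq \log \rank M .
\]
\end{corollary}

Useful intermediate hulls arise by removing the thick cells from the rectangles. For a rectangle $R$ of a protocol, let $\rho_k(R)$ be the largest $r$ such that all cells of some $k \times k$ subrectangle of $R$ have thickness at least $r$. If $R$ has no $k \times k$ subrectangle, let $\rho_k(R) = 1$. Thus $\rho(R) = \rho_1(R) \geq \rho_2(R) \geq \cdots$.

\begin{corollary}
\label{c:robust}
For every nondeterministic protocol $\Pi$, every cell $(x,y)$ and every $k \geq 1$,
\[
\Delta(x,y) \leqp \log k + \log \rho_k(\ttt).
\]
Moreover, $\sigma(t) \leq 2k \max_R \rho_k(R)$.
\end{corollary}

\begin{proof}
Fix $r \geq 1$ and restrict $t$ to the classes $E_R$ with $\rho_k(R) \leq r$. Let $G_R$ consist of $E_R$ and all cells of $R$ of thickness at most $r$. A cell of thickness at most $r$ lies in at most $r$ of the sets $G_R$, and any other cell lies in at most one.

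We check that $G_R$ is a hull of order $2k-1$ of $E_R$. Take $2k$ distinct cells of $E_R$. If two of them share a row or a column, their crossed cells are in $E_R$. Otherwise, the rows of the first $k$ cells and the columns of the last $k$ form a $k \times k$ subrectangle of $R$ made of crossed cells. One of these has thickness at most $r$, so it is in $G_R$.

By~\eqref{e:mrho}, the restriction has essential thickness at most $2kr$. This gives the second assertion. For the first one, we may assume $k\rho_k(\ttt) \leq 2^n$. Round $k$ up to a power of two, which does not increase $\rho_k$, and let $r$ be $\rho_k(\ttt)$ rounded up to a power of two. Then $\Pi$ describes the restriction, and Theorem~\ref{t:main}(1) applies.
\end{proof}

In the next statement the rectangles need not cover $D$, and $t$ is defined on the cells that they do cover, the \emph{accepted} inputs. The number $\lambda$ is the $1$-layer complexity of~\cite{Gav}. It equals $1$ for an unambiguous AM protocol once the randomness is fixed.

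\begin{corollary}
Suppose that $\Pi = (\rt,t)$ describes a function $f : D \to \zo$, as is the case for a fixed computable $f$. Suppose also that each cell of $f^{-1}(1)$ lies in at most $\lambda$ rectangles. Then every accepted input with $f(x,y)=1$ satisfies
\[
\Delta(x,y) \leqp \log \lambda + \log \im(f^{-1}(1)).
\]
For inner product modulo $2$ and for set intersection, this gives $\Delta(x,y) \leqp \log \lambda$.
\end{corollary}

\begin{proof}
Restrict $t$ to $f^{-1}(1)$ and put $G_R = R \cap f^{-1}(1)$. As $R$ is a rectangle, an induced matching of $G_R$ is an induced matching of $f^{-1}(1)$. Now use Theorem~\ref{t:hulls}. For the two named functions, apply~\eqref{e:rank} to the matrix of inner products of $x$ and $y$, over $\mathbb{F}_2$ and over $\mathbb{Q}$ respectively. Its rank is at most $n$.
\end{proof}

\subsection{Comparison with the thickness bound}

\begin{example}
Let $q$ be a power of two. Alice holds a point $x$ and Bob holds a line $y$ of the three-dimensional projective space over $\mathbb{F}_q$, so $n = 4\log q + O(1)$. For each plane $\pi$, let $R_\pi$ be the rectangle formed by its points and its lines. If $x \notin y$, let $t(x,y) = R_\pi$, where $\pi$ is the plane spanned by $x$ and $y$. Each remaining cell of $D$ gets a $1 \times 1$ rectangle of its own.

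An incident pair has thickness $q+2$, and all other cells have thickness $1$. Every $R_\pi$ contains incident pairs, so for $x \notin y$ Theorem~\ref{t:old} gives only $\Delta(x,y) \leqp n/4$. However, two distinct lines share at most one point, and hence $\rho_2(R) = 1$ for all $R$. By Corollary~\ref{c:robust}, $\sigma(t) \leq 4$ and $\Delta(x,y) \leqp 0$ for all cells.

Sometimes thick cells can be avoided by cutting the rectangles. Kaced and Romashchenko~\cite{KR} do this, in effect, for the line through two distinct points. If each class is covered by at most $k$ subrectangles of its rectangle, and the new covering has thickness $\rho'$, then Theorem~\ref{t:old} yields the penalty $\log(k\rho')$. In our example, $k\rho' = \Omega(q)$ for every such cutting, so nothing is gained.

To see this, we may assume $k \leq q/16$. The class of $\pi$ has at least $q^4$ cells, so one of its subrectangles has size $w \geq q^4/k \geq 16q^3$. The incidence matrix of a projective plane has second singular value $\sqrt q$. By the expander mixing lemma, the number of incident pairs in this subrectangle is at least
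\[
\frac{(q+1)w}{q^2+q+1} - \sqrt{qw} \;\geq\; \frac{w}{2q} - \frac{w}{4q} \;\geq\; \frac{q^3}{4k}.
\]
There are at least $q^3$ planes and only $O(q^5)$ incident pairs. Therefore $\rho' = \Omega(q/k)$.
\end{example}

\begin{example}
Both terms in Theorem~\ref{t:hulls} can be needed at once. Let $t(x,y) = x \oplus y$ on $n$-bit strings, and let $G_c$ be the set of cells for which $x \oplus y$ agrees with $c$ in the first $j$ bits. By the pigeonhole principle, $G_c$ is a hull of order $2^j$. Also $\rho(G_c) = 2^{n-j}$, while $\Delta(x,y) \eqp n$ for an incompressible pair.
\end{example}

\section{Applications to communication and information complexity}
\label{s:comm}

The next theorem strengthens the general two-party bounds of~\cite[Sections 4 and 6]{RZ19}. As there, the internal information cost is $\mathrm{IC}(x,y) = I(x:\ttt \mid y) + I(y:\ttt \mid x)$.

\begin{theorem}
Let $\Pi = (\rt,t)$ be a nondeterministic protocol, and write $c = \ttt$.
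\begin{itemize}
\item[(1)] If $z$ is a string of length $O(n)$ with $C(z \mid x,c) \eqp 0$ and $C(z \mid y,c) \eqp 0$, then
\[
C(c) \geqp C(z \mid x) + C(z \mid y) + C(c \mid x,z) + C(c \mid y,z) - \log \sigma(t).
\]
\item[(2)] $\mathrm{IC}(x,y) \leqp C(c) + \log \sigma(t)$ for all inputs, and $\eqp$ holds for some input.
\end{itemize}
Both inequalities remain valid with any bound on $\Delta(x,y)$ from Section~\ref{s:explicit} in place of $\log \sigma(t)$.
\end{theorem}

\begin{proof}
In (1) we have $C(c \mid x) \eqp C(c,z \mid x) \eqp C(z \mid x) + C(c \mid x,z)$, and likewise for $y$. In (2) we have $\mathrm{IC}(x,y) \eqp C(c \mid y) + C(c \mid x)$, because $c$ is computable from $(x,y)$. Substitute these into~\eqref{e:delta} and apply Theorem~\ref{t:main}.
\end{proof}

In the model of~\cite{RZ19}, an AM protocol is a distribution over nondeterministic protocols $(\rt_r,t_r)$. Each party computes an output from $r$, its own input and $t_r(x,y)$. On every input, both outputs must be correct with probability at least $2/3$. The cost is $\log \max_r |\rt_r|$.

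\begin{claim}
An AM protocol for $x \oplus y$ on $n$-bit strings has cost at least $2n - \log \sigma - 3$, where $\sigma = \max_r \sigma(t_r)$.
\end{claim}

\begin{proof}
Fix an $r$ for which both outputs are correct on at least $\frac23 4^n$ cells. Let $M_c$ be the set of such cells of color $c$. Alice's output depends only on $x$ and $c$, so $M_c$ has at most one cell in each row. The same holds for columns. Lemma~\ref{l:turan} gives $|M_c|^2 \leq 2\area(E_c)$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\tfrac23\, 4^n\Bigr)^2 \leq |\rt_r| \sum_c |M_c|^2 \leq 2\sigma\, 4^n\, |\rt_r| . \qedhere
\]
\end{proof}

For example, the cost is at least $2n - o(n)$ if, for some $k = 2^{o(n)}$ and all $r$, every $k \times k$ rectangle contains \emph{one} cell of thickness $2^{o(n)}$. The bound in~\cite[Section 5]{RZ19} needs this thickness at \emph{all} cells.

\section{An inequality for Shannon entropy}
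\label{s:shannon}

In this section the rows and columns range over arbitrary finite sets. A \emph{copy} of a set of cells is its image under injective renamings of the rows and of the columns.

\begin{theorem}
\label{t:shannon}
\hfill
\begin{itemize}
\item[(1)] Let $(G_c)$ be a finite family of sets of cells, and let $X,Y,T$ be random variables with $(X,Y) \in G_T$. Then
\[
H(T \mid X) + H(T \mid Y) \leq H(T) + \E \log \bigl( \tri(G_T)\, \rho(G_T) \bigr).
\]
\item[(2)] For every nonempty finite set of cells $G$ and every $\epsilon > 0$, there are pairwise disjoint copies $G_c$ of $G$ and variables with $(X,Y) \in G_T$ such that
\[
H(T \mid X) + H(T \mid Y) \geq H(T) + \log \tri(G) - \epsilon .
\]
\end{itemize}
\end{theorem}

For disjoint rectangles, part (1) is Theorem 1 of~\cite{KRV}. Following Zhang and Yeung~\cite{ZY}, the proof there makes $X$ and $Y$ independent given $T$. We have to stay inside $G_T$, so we make them as independent as this set permits.

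\begin{lemma}
\label{l:coupling}
For every distribution $P$ on a finite set of cells $G$, there is a distribution $Q$ on $G$ with the same marginals under which $I(X:Y) \leq \log \tri(G)$.
\end{lemma}

\begin{remark}
Riazanov and Vyalyi~\cite{RV} bounded mutual information by the logarithm of the real rank of the matrix of probabilities. The lemma gives a purely combinatorial bound, for a suitably chosen coupling. Its proof combines matrix scaling with the random ordering argument used for the Caro--Wei bound (see~\cite{AS}).
\end{remark}

\begin{proof}[Proof of Lemma~\ref{l:coupling}]
We may assume that $P$ is positive on all of $G$. In the general case, approximate $P$ by positive distributions and take a limit point of the resulting distributions $Q$.

Let $Q$ have the largest entropy among the distributions on $G$ with the marginals of $P$. It is positive on $G$, since otherwise a small step towards $P$ would increase the entropy. By Lagrange multipliers, $Q(x,y) = \alpha(x)\beta(y)$ on $G$, for some positive $\alpha$ and $\beta$. Put
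\[
\bar\alpha(y) = \sum_{x : (x,y) \in G} \alpha(x), \qquad \bar\beta(x) = \sum_{y : (x,y) \in G} \beta(y).
\]
The marginals of $Q$ are $\alpha(x)\bar\beta(x)$ and $\bar\alpha(y)\beta(y)$. By Jensen's inequality,
\begin{equation}
\label{e:jensen}
I(X:Y) = \E_Q \log \frac{1}{\bar\alpha(Y)\bar\beta(X)} \leq \log \sum_{(x,y) \in G} \frac{\alpha(x)}{\bar\alpha(y)} \cdot \frac{\beta(y)}{\bar\beta(x)} .
\end{equation}

Give each row $x$ an exponential arrival time of rate $\alpha(x)$, and each column $y$ one of rate $\beta(y)$, all independent. Select a cell $(x,y) \in G$ if $x$ is the earliest of the rows $x'$ with $(x',y) \in G$, and $y$ is the earliest of the columns $y'$ with $(x,y') \in G$. The sum in~\eqref{e:jensen} is the expected number of selected cells.

The selected cells lie in distinct rows. List them as $(x_1,y_1), (x_2,y_2), \ldots$ in the order in which their rows arrive. If $i<j$, then $(x_i,y_j) \notin G$, because $x_j$ is the earliest row for $y_j$. So the selected cells form a triangular system, and the sum is at most $\tri(G)$.
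\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:shannon}]
Both parts use the identity
\begin{equation}
\label{e:identity}
H(T \mid X) + H(T \mid Y) - H(T) = I(X:Y \mid T) - I(X:Y) + H(T \mid X,Y).
\end{equation}

(1) For each $c$, replace the distribution of $(X,Y)$ given $T=c$ by the distribution on $G_c$ provided by Lemma~\ref{l:coupling}. The left side of~\eqref{e:identity} does not change. On the right side we now have $I(X:Y \mid T) \leq \E \log \tri(G_T)$ and $I(X:Y) \geq 0$. Since $G_T$ still contains $(X,Y)$, we also have $H(T \mid X,Y) \leq \E \log \rho(G_T)$.

(2) Let $(u_1,v_1), \ldots, (u_k,v_k)$ be a triangular system in $G$ with $k = \tri(G)$. Consider the words $w$ over an alphabet of size $q$ that have no repeated letter and whose length is between $k+1$ and $k+s$. Define the copy $G_w$ as follows. Row $u_i$ is renamed as the prefix of $w$ of length $i$. Column $v_j$ is renamed as $w$ without its first $j$ letters. All other rows and columns get fresh names used in no other copy.

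A cell of $G_w$ that involves no fresh name has $i \geq j$. Then $w$ is the row name followed by those letters of the column name that do not occur in the row name. So the cell determines $w$, and the copies are disjoint.

Choose $L \in \{k+1, \ldots, k+s\}$ and $J \in \{1, \ldots, k\}$ uniformly and independently. Let $T$ be a uniformly random word of length $L$ without repeated letters. Let $X$ be its first $J$ letters and $Y$ the rest. Then $(X,Y) \in G_T$ and $I(X:Y \mid T) = \log k$. Writing $(q)_i = q(q-1)\cdots(q-i+1)$, we have
\[
I(X:Y) = H(L-J) - H(L) + \E \log \frac{(q)_J\,(q)_{L-J}}{(q)_L} \leq \log \frac{s+k}{s} + o(1)
\]
as $q \to \infty$. Taking first $s$ and then $q$ large, we make this smaller than $\epsilon$, and~\eqref{e:identity} finishes the proof.
\end{proof}

\subsection{Comparison with the fooling set method}

Let $\Gamma$ be a bipartite graph, viewed as a set of cells. Suppose that its edges are colored subject to the following condition.
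\begin{itemize}
\item[$(*)$] If $(x,y)$ and $(x',y')$ have color $c$, and both $(x,y')$ and $(x',y)$ are edges, then these two edges also have color $c$.
\end{itemize}
Let $(X,Y)$ be a random edge with any distribution, let $T$ be its color, and put $\delta = H(T \mid X) + H(T \mid Y) - H(T)$. Kaced, Romashchenko and Vereshchagin~\cite[Corollary 2]{KRV} proved that at least $2^{\delta/2}$ bicliques are needed to cover $\Gamma$. They asked whether their technique can surpass the fooling set method. (A fooling set is a set of edges no two of which lie in a common biclique.) The next corollary shows that their bound never does.

\begin{corollary}
Under $(*)$, the graph $\Gamma$ has a fooling set of size at least $2^{\delta}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:shannon}(1) to the color classes, which are disjoint. Some class $E_c$ contains a triangular system of cells $(x_i,y_i)$ of size at least $2^\delta$. Suppose that its $i$-th and $j$-th cells lie in a common biclique, with $i<j$. Then $(*)$ gives $(x_i,y_j) \in E_c$, a contradiction.
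\end{proof}

\section{An inequality for multi-party protocols}
\label{s:multi}

Fix $\ell \geq 2$ and consider colorings of $\ell$-tuples $\bar x = (x_1, \ldots, x_\ell)$ of $n$-bit strings, with colors of $O(n)$ bits. A set $G$ of tuples becomes a set of cells if we take coordinate $i$ as the row and the remaining coordinates as the column. Let $\tri_i(G)$ be the size of the largest triangular system in this view.

\begin{theorem}
\label{t:multi}
Suppose that $\Pi$ describes a coloring and sets $G_c \supseteq E_c$ such that $\tri_i(G_c) \leq k$ for all $c$ and all $i<\ell$. Then every tuple $\bar x$ of color $c$ satisfies
\[
C(c) \geqp \frac{1}{\ell-1} \sum_{i=1}^{\ell} C(c \mid x_i) - \frac{\log \rho(G_c)}{\ell-1} - \log k .
\]
\end{theorem}

When the $G_c$ are products of $\ell$ sets, we can take $k=1$ and obtain~\cite[Theorem 7.1]{RZ19}.

\begin{proof}
Round $\rho(G_c)$ up to a power of two $\rho$, and discard the sets $G_d$ with $\rho(G_d) > \rho$. Let $A_i$ be the set of $n$-bit strings of complexity at most $C(x_i)$, and let $F_d = G_d \cap \prod_i A_i$. Then $\sum_d |F_d| \leq \rho \prod_i |A_i|$. The argument of Claim~\ref{c:one}, with size in place of area, gives
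\begin{equation}
\label{e:multi}
C(c) \leqp \sum_i C(x_i) + \log \rho - \log |F_c| .
\end{equation}

Call $\bar x' \in F_c$ a clone if $C(\bar x' \mid x'_i,c) \leq C(\bar x \mid x_i,c)$ for all $i$. As in Claim~\ref{c:two}, there are at least $2^{C(\bar x \mid c) - O(\log n)}$ clones, and fewer than $2^{C(\bar x \mid x_i,c)+1}$ of them have any given $i$-th coordinate. So a uniformly random clone has $H(X_i) \geqp C(x_i \mid c)$ for all $i$.

Among the distributions on $F_c$ with the same $\ell$ marginals, take one of largest entropy. For $i<\ell$, the mutual information between $X_i$ and the other coordinates is then at most $\log k$. Otherwise Lemma~\ref{l:coupling} would give a distribution on $G_c$ with larger entropy and the same marginals, and hence supported in $F_c$. It follows that
\begin{align*}
\sum_i C(x_i \mid c) \leqp \sum_i H(X_i) &= H(X_1, \ldots, X_\ell) + \sum_{i<\ell} I(X_i : X_{i+1}, \ldots, X_\ell) \\
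&\leq \log |F_c| + (\ell-1)\log k .
\end{align*}
Add this to~\eqref{e:multi}, and use $C(x_i \mid c) - C(x_i) \eqp C(c \mid x_i) - C(c)$.
\end{proof}

\end{document}
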